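# A Short Convergence Proof for the Variable Bregman Proximal Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Nguyen's convergence theorem for the proximal point algorithm with variable Bregman distances in reflexive Banach spaces. Two convexity arguments on line segments replace the conjugate duality, the integration, and the Bregman projections used previously. One of the theorem's weak convergence clauses is false as originally stated, and we give a counterexample. We prove that clause under an additional condition which is necessary for its conclusion, while dropping two of its hypotheses. All the other clauses are proved as stated.

## 1 Introduction

Many convergence proofs rest on the fact that the distance from the iterates to each solution almost decreases. This idea was developed for Bregman distances in [4] and for variable Hilbertian metrics in [9]. Nguyen [11] combined the two settings. His main convergence theorem, [11, Theorem 4.1], concerns a proximal point algorithm whose Bregman distance changes at every step. It asserts that the iterates are Bregman monotone and minimizing, and it gives criteria for their weak and strong convergence. Our aim is to simplify its proof.

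For weak convergence, [11] first uses the conjugate of the kernel to show that the weak cluster points are interior to its domain. It then compares two cluster points by dominated convergence. The closest later work we know is that of Bùi and Combettes [6], on monotone inclusions. They carry out the comparison with the three-point identity [6, Theorem 2.8], and we borrow this step. Their proof still needs interior cluster points, which [6, Proposition 2.6] supplies under further hypotheses. We remove this whole stage by applying the identity at the midpoint of a cluster point and an interior solution.

For strong convergence, [11] studies the Bregman projections of the iterates onto the solution set. It shows that they are bounded, that they approach the iterates, and that they form a Cauchy sequence. We use no projections: one estimate places a tail of the iterates in a small ball.

Clause (iii)(b) of [11, Theorem 4.1] cannot be proved as printed, because it is false (Example 4.3). Adding linear functionals to the kernels leaves the algorithm unchanged, yet it can make the uniqueness hypothesis of that clause hold vacuously. We therefore add condition (4.4) below. It holds whenever the conclusion does, and it is automatic for a fixed kernel and for quadratic kernels. All references to [11] are to its arXiv version.

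We work with the following notions.

**Definition 1.1** [3, 4] Let $\mathcal X$ be a reflexive real Banach space and let $\Gamma_0(\mathcal X)$ be the class of proper lower semicontinuous convex functions from $\mathcal X$ to $]-\infty,+\infty]$. Let $h\in\Gamma_0(\mathcal X)$ be Gâteaux differentiable on $\operatorname{int}\operatorname{dom}h\neq\varnothing$. Its *Bregman distance* is
$$
D^h(x,y)=h(x)-h(y)-\langle x-y,\nabla h(y)\rangle \tag{1.1}
$$
if $y\in\operatorname{int}\operatorname{dom}h$, and $+\infty$ otherwise. For $C\subset\mathcal X$, set $D^h_C(y)=\inf_{x\in C}D^h(x,y)$. When $\varphi+D^h(\cdot,y)$ has a unique minimizer, it is denoted by $\operatorname{prox}^h_\varphi y$.

A function $h\in\Gamma_0(\mathcal X)$ is *Legendre* if $\partial h$ is single-valued and locally bounded on its domain, $(\partial h)^{-1}$ is locally bounded on its domain, and $h$ is strictly convex on every convex subset of $\operatorname{dom}\partial h$.

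Section 2 contains the two segment arguments, and Section 3 treats a single proximal step. The theorem and the counterexample are in Section 4.

**Notation and background.** Throughout, $\mathcal X$ is a reflexive real Banach space, $f\in\Gamma_0(\mathcal X)$ is Legendre, and $U=\operatorname{int}\operatorname{dom}f$. Given kernels $(f_n)$ and points $(x_n)$, we write $D_n=D^{f_n}$ and denote by $\mathfrak W$ the set of weak sequential cluster points of $(x_n)$. The set of summable sequences in $[0,+\infty[$ is $\ell^1_+$. A function is coercive if it tends to $+\infty$ as $\|x\|\to+\infty$.

We use the following standard facts; see [14] for the last three.

- **(B1)** If $h$ is Legendre, then $\operatorname{dom}\partial h=\operatorname{int}\operatorname{dom}h\ne\varnothing$, $h$ is Gâteaux differentiable on this set, and $D^h(\cdot,y)$ is coercive for every $y$ in it [3, Theorem 5.6 and Lemma 7.3(v)].
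- **(B2)** If $\varphi,h\in\Gamma_0(\mathcal X)$ and $\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}h\neq\varnothing$, then $\partial(\varphi+h)=\partial\varphi+\partial h$.
- **(B3)** If $u\in\overline{\operatorname{dom}}f$, $z\in U$, and $0<\lambda\leq1$, then $(1-\lambda)u+\lambda z\in U$.
- **(B4)** Closed convex sets are weakly closed, so functions in $\Gamma_0(\mathcal X)$ are weakly lower semicontinuous. A bounded sequence in $\mathcal X$ has a weak sequential cluster point, and it converges weakly if it has only one.

Facts (B1) and (B2) serve only to set up a single proximal step. Finally, expanding (1.1) gives the three-point identity [8]: for $x\in\operatorname{dom}h$ and $p,y\in\operatorname{int}\operatorname{dom}h$,
$$
\langle x-p,\nabla h(y)-\nabla h(p)\rangle=D^h(x,p)+D^h(p,y)-D^h(x,y). \tag{1.2}
$$

## 2 Variable Bregman monotone sequences

**Definition 2.1** Let $\mathcal F(f)$ be the set of functions $g\in\Gamma_0(\mathcal X)$ that satisfy $\operatorname{int}\operatorname{dom}g=U$ and are Gâteaux differentiable on $U$. Write $g_1\succcurlyeq g_2$ if $D^{g_1}\geq D^{g_2}$ on $\operatorname{dom}f\times U$. For $\alpha>0$, set $\mathcal P_\alpha(f)=\{g\in\mathcal F(f)\mid g\succcurlyeq\alpha f\}$.

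Let $(f_n)$ be in $\mathcal F(f)$. A sequence $(x_n)$ in $U$ is *stationarily quasi-Bregman monotone* with respect to $C\subset\mathcal X$ relative to $(f_n)$ if there are $(\eta_n),(\varepsilon_n)\in\ell^1_+$ such that
$$
(\forall x\in C\cap\operatorname{dom}f)(\forall n\in\mathbb N)\quad D_{n+1}(x,x_{n+1})\leq(1+\eta_n)D_n(x,x_n)+\varepsilon_n. \tag{2.1}
$$
We omit "stationarily" if $(\varepsilon_n)$ may depend on $x$, and we omit "quasi" if $\varepsilon_n\equiv0$.

These are the definitions of [11], except that [11] imposes the stronger requirement $\operatorname{dom}g=U$ in $\mathcal F(f)$. The next lemma is classical [13, Lemma 2.2.2].

**Lemma 2.2** *Let $(\eta_n),(\varepsilon_n)\in\ell^1_+$, and let $(\xi_n)$ in $[0,+\infty[$ satisfy $\xi_{n+1}\leq(1+\eta_n)\xi_n+\varepsilon_n$ for all $n$. Set $\tau_n=\prod_{k\geq n}(1+\eta_k)$ and $\sigma_n=\sum_{k\geq n}\varepsilon_k$. Then $\xi_m\leq\tau_n(\xi_n+\sigma_n)$ for $m\geq n$, and $(\xi_n)$ converges.*

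*Proof.* The bound follows by iterating the hypothesis. Since $\tau_n\to1$ and $\sigma_n\to0$, it gives $\limsup\xi_m\leq\liminf\xi_n<+\infty$. ∎

Item (iii) below is all that weak convergence requires. The points $u$ and $v$ in it may lie on the boundary of $\operatorname{dom}f$.

**Proposition 2.3** *Let $\alpha>0$, let $(f_n)$ be in $\mathcal P_\alpha(f)$, let $C\subset\mathcal X$ be convex, and let $z\in C\cap U$. Let $(x_n)$ be quasi-Bregman monotone with respect to $C$ relative to $(f_n)$.*

(i) *For every $w\in C\cap U$, the sequence $(D_n(w,x_n))$ converges.*

(ii) *If $D^f(z,\cdot)$ is coercive, then $(x_n)$ is bounded.*

(iii) *If $(1+\eta_n)f_n\succcurlyeq f_{n+1}$ for all $n$, where $(\eta_n)\in\ell^1_+$, then $\big(\langle u-v,\nabla f_n(x_n)-\nabla f_n(z)\rangle\big)$ converges for all $u,v\in C\cap\overline{\operatorname{dom}}f$.*

*Proof.* (i): Apply Lemma 2.2 to (2.1).

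(ii): We have $\alpha D^f(z,x_n)\leq D_n(z,x_n)$, and the right-hand side is bounded by (i).

(iii): By (B3), the midpoint $w=(u+z)/2$ lies in $C\cap U$. By (1.2),
$$
\tfrac12\langle u-z,\nabla f_n(x_n)-\nabla f_n(z)\rangle=D_n(w,z)+D_n(z,x_n)-D_n(w,x_n). \tag{2.2}
$$
Since $D_{n+1}(w,z)\leq(1+\eta_n)D_n(w,z)$, the first term on the right converges by Lemma 2.2. The other two converge by (i). Now do the same for $v$ and subtract. ∎

Strong convergence is obtained under the same condition as in [11].

**Condition 2.4** [4, Condition 4.4] If $(y_k)$ and $(y_k')$ are bounded sequences in $U$ and $D^f(y_k,y_k')\to0$, then $y_k-y'_k\to0$.

**Proposition 2.5** *Let $\alpha,\beta>0$, let $(f_n)$ in $\mathcal P_\alpha(f)$ satisfy $D_n\leq\beta D^f$ on $U\times U$ for all $n$, let $C\subset\mathcal X$ be closed and convex, and let $z\in C\cap U$. Let $(x_n)$ be bounded and stationarily quasi-Bregman monotone with respect to $C$ relative to $(f_n)$. If $f$ satisfies Condition 2.4 and $\liminf D^f_C(x_n)=0$, then $(x_n)$ converges strongly to a point in $C$.*

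*Proof.* Fix $r>0$. Since $(x_n)$ is bounded, Condition 2.4 provides $\delta>0$ such that $D^f(y,x_m)\geq\delta$ whenever $m\in\mathbb N$, $y\in U$, and $\|y-x_m\|=r$. If $w\in U$ and $\|w-x_m\|\geq r$, the segment $[x_m,w]$ contains such a point $y$. Moreover $D^f(w,x_m)\geq D^f(y,x_m)$, because $D^f(\cdot,x_m)$ is convex, nonnegative, and zero at $x_m$. Hence
$$
(\forall w\in U)(\forall m\in\mathbb N)\quad D^f(w,x_m)<\delta\ \Rightarrow\ \|w-x_m\|<r. \tag{2.3}
$$

Let $\tau_n$ and $\sigma_n$ be associated with (2.1) as in Lemma 2.2. Since $\liminf D^f_C(x_n)=0$ and $\sigma_n\to0$, there are $n\in\mathbb N$ and $w\in C\cap\operatorname{dom}f$ such that
$$
\tau_0\big(\beta D^f(w,x_n)+\sigma_n\big)<\alpha\delta .
$$
By convexity, this strict inequality persists when $w$ is replaced by $(1-\lambda)w+\lambda z$ with $\lambda>0$ small. By (B3), we may therefore assume that $w\in C\cap U$. For every $m\geq n$, Lemma 2.2 then gives
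$$
\alpha D^f(w,x_m)\leq D_m(w,x_m)\leq\tau_0\big(D_n(w,x_n)+\sigma_n\big)\leq\tau_0\big(\beta D^f(w,x_n)+\sigma_n\big)<\alpha\delta. \tag{2.4}
$$
By (2.3), the tail $(x_m)_{m\geq n}$ lies in a ball of radius $r$ with center in $C$. As $r$ is arbitrary, $(x_n)$ is a Cauchy sequence and its limit belongs to the closed set $C$. ∎

**Remark 2.6** Both arguments have antecedents. In Hilbert spaces, convergence of the distances to the points of a set extends to its closed affine hull [1, Proposition 2.8], and Proposition 2.3(iii) exploits the same linearity. The number $\delta$ is a lower bound for the modulus of total convexity, whose relation to Condition 2.4 is well known; see [7]. Placing a tail in a ball is the classical argument for Fejér monotone sequences [2]. An abstract quantitative theory for variable distances is developed in [12].

## 3 Bregman proximity operators

The following facts are known [4, 8]. We prove them to keep the argument self-contained.

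**Lemma 3.1** *Let $h\in\Gamma_0(\mathcal X)$ be Legendre, let $\varphi\in\Gamma_0(\mathcal X)$ be bounded from below with $\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}h\neq\varnothing$, and let $y\in\operatorname{int}\operatorname{dom}h$. Then $p=\operatorname{prox}^h_\varphi y$ is well defined, $p\in\operatorname{dom}\varphi\cap\operatorname{int}\operatorname{dom}h$, and*
$$
(\forall x\in\mathcal X)\quad\varphi(p)+D^h(x,p)\leq\varphi(x)+D^h(x,y). \tag{3.1}
$$

*Proof.* The function $\varphi+D^h(\cdot,y)$ belongs to $\Gamma_0(\mathcal X)$ and is coercive by (B1), so it has a minimizer by (B4). By (B2), every minimizer $p$ satisfies $\nabla h(y)\in\partial\varphi(p)+\partial h(p)$. It thus lies in $\operatorname{dom}\partial h=\operatorname{int}\operatorname{dom}h$. Since $h$ is strictly convex on this set, $p$ is unique.

For $x\in\operatorname{dom}h$, the inclusion $\nabla h(y)-\nabla h(p)\in\partial\varphi(p)$ and (1.2) give
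$$
\varphi(x)-\varphi(p)\geq\langle x-p,\nabla h(y)-\nabla h(p)\rangle\geq D^h(x,p)-D^h(x,y).
$$
For $x\notin\operatorname{dom}h$, the right-hand side of (3.1) is $+\infty$. ∎

## 4 Applications

### 4.1 The variable Bregman proximal point algorithm

**Theorem 4.1** *Let $\mathcal X$ be a reflexive real Banach space, let $\varphi\in\Gamma_0(\mathcal X)$, and let $f\in\Gamma_0(\mathcal X)$ be Legendre. Set $S=\operatorname{Argmin}\varphi$ and $U=\operatorname{int}\operatorname{dom}f$, suppose that $S\cap U\neq\varnothing$, and fix $z\in S\cap U$. Let $(\eta_n)\in\ell^1_+$, let $\alpha>0$, and let $(f_n)$ be Legendre functions in $\mathcal P_\alpha(f)$ with*
$$
(\forall n\in\mathbb N)\quad(1+\eta_n)f_n\succcurlyeq f_{n+1}. \tag{4.1}
$$
*Given $x_0\in U$ and real numbers $(\gamma_n)$ with $\gamma=\inf\gamma_n>0$, set*
$$
(\forall n\in\mathbb N)\quad x_{n+1}=\operatorname{prox}^{f_n}_{\gamma_n\varphi}x_n. \tag{4.2}
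$$
*Then $(x_n)$ is a well-defined sequence in $U$ with the following properties.*

(i) *It is stationarily Bregman monotone with respect to $S$ relative to $(f_n)$.*

(ii) *$\varphi(x_n)\to\min\varphi(\mathcal X)$.*

(iii) *It converges weakly to a point in $S$ if $D^f(x,\cdot)$ is coercive for every $x\in U$ and either (a) or (b) holds.*

- (a) *$S\cap\overline{\operatorname{dom}}f$ is a singleton.*
- (b) *For all $u,v\in\mathfrak W$,*
$$
\big(\langle u-v,\nabla f_n(x_n)\rangle\big)_{n\in\mathbb N}\ \text{converges}\quad\Rightarrow\quad u=v, \tag{4.3}
$$
*and, for all $u,v\in\mathfrak W$,*
$$
\big(\langle u-v,\nabla f_n(z)\rangle\big)_{n\in\mathbb N}\ \text{converges}. \tag{4.4}
$$

(iv) *It converges strongly to a point in $S$ if $f$ satisfies Condition 2.4, $D^f(x,\cdot)$ is coercive for every $x\in U$, $\liminf D^f_S(x_n)=0$, and there is $\beta>0$ such that $D_n\leq\beta D^f$ on $U\times U$ for all $n$.*

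*Proof.* By Lemma 3.1 and induction, $(x_n)$ is well defined and lies in $U$. The set $S$ is closed and convex. Put $\mu=\min\varphi(\mathcal X)$.

(i): Let $x\in S\cap\operatorname{dom}f$. By (3.1),
$$
\gamma_n\big(\varphi(x_{n+1})-\mu\big)+D_n(x,x_{n+1})\leq D_n(x,x_n).
$$
Multiplying by $1+\eta_n$ and using (4.1), we obtain
$$
\gamma\big(\varphi(x_{n+1})-\mu\big)+D_{n+1}(x,x_{n+1})\leq(1+\eta_n)D_n(x,x_n). \tag{4.5}
$$
The first term is nonnegative, which proves (i).

(ii): By Proposition 2.3(i), $(D_n(z,x_n))$ converges. Take $x=z$ in (4.5) and let $n\to+\infty$.

(iii): By Proposition 2.3(ii), $(x_n)$ is bounded. By (ii) and (B4), $\varnothing\neq\mathfrak W\subset S\cap\overline{\operatorname{dom}}f$, and it suffices to show that $\mathfrak W$ is a singleton. In case (a), this is immediate. In case (b), let $u,v\in\mathfrak W$. Proposition 2.3(iii) and (4.4) show that $(\langle u-v,\nabla f_n(x_n)\rangle)$ converges, so $u=v$ by (4.3).

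(iv): By Proposition 2.3(ii), $(x_n)$ is bounded. Apply Proposition 2.5 with $C=S$. ∎

**Remark 4.2** We compare Theorem 4.1 with [11, Theorem 4.1].

(i) Items (i), (ii), (iii)(a), and (iv) are those of [11], for a larger class of kernels. In [11], the bound in (iv) is written $\beta\hat f\succcurlyeq f_n$, where $\hat f$ equals $f$ on $U$ and $+\infty$ elsewhere.

(ii) In (iii)(b), [11] assumes (4.3) but not (4.4). It also makes two assumptions that we do not need:

- some $g\in\mathcal F(f)$ satisfies $g\succcurlyeq f_n$ for all $n$;
- either $S\subset U$, or the conjugate $f^*$ has an open domain and a weakly sequentially continuous gradient.

(iii) If $(x_n)$ converges weakly, then $\mathfrak W$ is a singleton and (4.4) holds trivially. Thus (4.4) excludes only those instances of the original clause in which its conclusion is false.

(iv) Condition (4.4) can be checked on the kernels alone: it holds if $(f_n(w)-f_n(z))$ converges for every $w\in U$. Indeed, for $u\in\mathfrak W$ and $w=(u+z)/2\in U$,
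$$
\tfrac12\langle u-z,\nabla f_n(z)\rangle=f_n(w)-f_n(z)-D_n(w,z),
$$
and $(D_n(w,z))$ converges by (4.1) and Lemma 2.2. This covers a fixed kernel. By the same lemma, it covers kernels such that $f_n=D_n(\cdot,y)$ for a fixed $y\in U$, and in particular the quadratic kernels of [9], for which $y=0$.

(v) Replacing each $f_n$ by $D_n(\cdot,x_0)$ subtracts an affine function, so it changes neither the Bregman distances nor the iterates. For kernels normalized in this way, (4.4) holds by the previous item. The original clause is then true as printed, with (4.3) read for the normalized kernels.

### 4.2 A counterexample to the original weak convergence clause

The gap in [11] occurs in its equation (2.16). There the integral
$$
\int_0^1\big\langle u-v,\nabla f_n(v+t(u-v))-\nabla f_n(v)\big\rangle\,dt
$$
is evaluated as $f_n(u)-f_n(v)$, whereas it equals $D_n(u,v)$. The difference is $\langle u-v,\nabla f_n(v)\rangle$, which need not converge. The following example shows that the statement itself fails. It plays no part in the proof of Theorem 4.1.

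**Example 4.3** There are data on the Hilbert space $\mathcal X=\ell^2\times\mathbb R$ that satisfy every hypothesis of [11, Theorem 4.1(iii)(b)] and for which $(x_n)$ does not converge weakly.

*Proof.* We use Güler's theorem that the classical proximal point algorithm with unit steps may converge weakly but not strongly [10]; see also [5]. It provides $\psi\in\Gamma_0(\ell^2)$ and a sequence $(t_n)$ in $\ell^2$ such that
$$
t_n-t_{n+1}\in\partial\psi(t_{n+1}),\qquad t_n\rightharpoonup\bar t\in\operatorname{Argmin}\psi,\qquad t_n\not\to\bar t.
$$
The range of $(t_n)$ is then not relatively compact. Hence there are $r>0$ and a subsequence $(t_{k_j})$ whose terms are at mutual distance at least $3r$.

Take a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $[-1,1]$, and set
$$
q(t)=\sum_{j\in\mathbb N}(-1)^j\chi\big(\|t-t_{k_j}\|^2/r^2\big).
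$$
Up to sign, the summands are translates of one function, and their supports are at mutual distance at least $r$. So $q$ is smooth, its first and second derivatives are bounded, $|q|\leq1$, and $q(t_{k_j})=(-1)^j$. For $0<\epsilon\leq1/2$, define
$$
f(t,s)=\tfrac12\|t\|^2+\tfrac12\big(s-\epsilon\chi(s)q(t)\big)^2. \tag{4.6}
$$
The difference between $f$ and $\frac12\|\cdot\|^2$ is
$$
-\epsilon s\chi(s)q(t)+\tfrac12\epsilon^2\chi(s)^2q(t)^2,
$$
and its second derivative is $O(\epsilon)$ uniformly on $\mathcal X$. Fix $\epsilon$ so small that $\frac12\operatorname{Id}\leq\nabla^2f\leq2\operatorname{Id}$ everywhere. Then $f$ is strongly convex with a Lipschitz gradient, hence Legendre, and $U=\mathcal X$. Moreover $D^f(x,y)\geq\|x-y\|^2/4$, so every $D^f(x,\cdot)$ is coercive.

Now set
$$
\varphi(t,s)=\psi(t),\qquad f_n(t,s)=f(t,s)+(-1)^ns,\qquad x_n=\big(t_n,\epsilon q(t_n)\big).
$$
Each $f_n$ is Legendre and $D_n=D^f$. We may therefore take $\alpha=1$, $\eta_n=0$, $\gamma_n=1$, and $g=f$. Also, $\varnothing\neq\operatorname{Argmin}\varphi\subset U$.

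The expression in parentheses in (4.6) vanishes at every $x_m$, so $\nabla f_n(x_m)=(t_m,(-1)^n)$. It follows that
$$
\nabla f_n(x_n)-\nabla f_n(x_{n+1})=(t_n-t_{n+1},0)\in\partial\varphi(x_{n+1}).
$$
Thus $x_{n+1}$ minimizes $\varphi+D_n(\cdot,x_n)$, which is (4.2).

It remains to check (4.3). Since $\mathfrak W\subset\{\bar t\}\times\mathbb R$, any $u,v\in\mathfrak W$ satisfy $u-v=(0,c)$ for some $c\in\mathbb R$. Then $\langle u-v,\nabla f_n(x_n)\rangle=(-1)^nc$, which converges only if $u=v$.

All the hypotheses are therefore satisfied. However, $x_{k_j}=(t_{k_j},(-1)^j\epsilon)$, so both $(\bar t,\epsilon)$ and $(\bar t,-\epsilon)$ belong to $\mathfrak W$. ∎

**Remark 4.4** With $C=\operatorname{Argmin}\varphi$, the same data contradict [11, Proposition 2.7], from which the original clause is deduced.
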